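# Destabilizing Queueing Network Controls via Small Policy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Gluzman proved that a sufficiently small update of a queueing policy with geometric drift is again stable. They start proximal policy optimization (PPO) from the proportionally randomized (PR) policy, which stabilizes every subcritical multiclass network. We determine how small an update of the PR policy must be. Consider Markovian networks in which loads are at most $\rho$, service rates at a station differ by a factor of at most $\kappa$, and a job needs at most $K$ further services on average. For fixed $\rho\in(0,1)$ and $\kappa\ge1$, the largest per-station trust region that preserves stability in all these networks has radius $\Theta(1/K)$ in probability ratio and $\Theta(1/K^2)$ in Kullback–Leibler divergence. For the ratio of joint action probabilities, which PPO clips, the radius is $K^{-1+o(1)}$.

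The main step is a construction. At any positive load, we build a ring network that becomes transient when the PR probabilities are multiplied by state-dependent factors $1+O(1/K)$, although no server idles while it has work. The perturbation sustains a growing wave of congestion at a relative entropy cost of only $O(1/K)$ per arriving job.

***Keywords:*** Multiclass Queueing Network, Processor Sharing, Trust Region, Instability

## 1 Introduction

An algorithm that improves a queueing policy step by step must avoid unstable policies, whose long-run average cost is infinite. Trust region policy optimization [16] and PPO [17] restrict each step, through a Kullback–Leibler (KL) divergence and a probability ratio respectively. Dai and Gluzman [9] justified such restrictions on countable state spaces. If the current policy satisfies a geometric drift condition and the ratio is close enough to one, then the new policy is stable and its cost is bounded through a surrogate objective [9, Lemmas 4–5 and Theorem 1].

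The radius certified in [9] involves a weighted norm of the fundamental matrix and is not explicit. The experiments there use the same initial clipping parameter, $0.2$, in every network, and the larger networks are initialized by imitating the PR policy. The authors ask how hyperparameters should depend on load, size and topology.

In this paper we answer that question for the stability of an update of the PR policy. The PR policy has the jobcount process of processor sharing, which has a product-form stationary distribution [1, 12], so one might expect it to be robust. Two guesses are natural. Slowing every server by a factor $1-\epsilon$ is harmless when $\epsilon<1-\rho$, which suggests a radius depending only on the load. Perturbing $K$ service rates by $\epsilon$ changes the law of a job's path by about $K\epsilon^2$ in relative entropy, which suggests a radius of order $K^{-1/2}$. Both guesses are too optimistic. The worst-case radius has order $1/K$, however light the load.

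Instability below capacity is known for priority policies [14, 15], for first-in–first-out service even at small loads [2, 3], for MaxWeight [6], and for last-in–first-out service with renewal arrivals [5]. Each of these examples concerns a fixed discipline far from processor sharing. In the other direction, Bramson [4] proved stability of exact proportional sharing with an entropy function. Zhao, Gurvich and Hasenbein [19] give sufficient conditions for all queue-ratio policies in a network to be stable. In the learning literature, the refined bounds of [8] concern finite state spaces, and Wang, Zhang and Ying [18] enforce stability by switching to back-pressure outside a bounded set. We know of no earlier determination of the order of the stability radius around processor sharing.

We borrow three ideas. The stability proof combines Bramson's entropy function with fluid limits [7, 15] and the usual argument for Cheeger's inequality. Gamarnik and Hasenbein [10] earlier proved instability by making a non-idling control follow a divergent fluid path, although without a ratio constraint. Our discretization uses classical equidistribution estimates [13].

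The contributions are as follows.

1. In Section 3 we state that, at every positive load, a policy within ratio $1+O(1/K)$ of PR at each station can be transient (Theorem 1). A stability guarantee matches this order (Theorem 2), including when all service rates are equal.
2. In Section 3.3 we deduce a limit on improving [9, Theorem 1]. For any fixed $\varsigma>0$ and large $K$, no finite cost bound can hold throughout the PPO clipping region of radius $K^{-1+\varsigma}$ in all these networks. Transient policies in that region come arbitrarily close to the best surrogate value.
3. In Section 4 we construct a congestion wave that never drains in a continuum model of processor sharing, and we approximate it by a finite ring.
4. In Section 5 we show that the stochastic ring can follow a growing version of this wave forever.

## 2 Control of multiclass queueing networks

### 2.1 The network model

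We use the model of [9]. There are $L$ single-server stations and $J$ classes, and station $s$ serves the classes in $\mathcal B(s)$. Class $j$ has external Poisson arrivals of rate $\lambda_j$ and exponential service of rate $\mu_j$. The routing matrix $R$ is substochastic, with $I-R$ invertible. Let $q=\lambda+R^Tq$, assume every $q_j>0$, and put $\rho_j=q_j/\mu_j$.

We write $\mathcal N(K,\rho,\kappa)$ for the set of networks with the following properties.

- **Depth.** Every row sum of $(I-R)^{-1}$ is at most $K$. Thus a job of any class needs at most $K$ more services in expectation.
- **Load.** At every station, $\sum_{j\in\mathcal B(s)}\rho_j\le\rho$.
- **Spread.** Any two service rates at the same station have ratio at most $\kappa$.

The state is the jobcount vector $x\in\mathbb Z_+^J$. Put $|x|=\sum_jx_j$ and $|x|_s=\sum_{j\in\mathcal B(s)}x_j$. Under a stationary policy $\pi$, the servers choose classes independently, and class $j$ is chosen with probability $\pi_j(x)$. We call $\pi_j(x)$ its *share*. Empty stations idle.

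As in the decision problem of [9], we uniformize at rate $B=\sum_j(\lambda_j+\mu_j)$. In one step, class $j$ has an external arrival with probability $\lambda_j/B$ and a service completion with probability $\mu_j\pi_j(x)/B$. The transition matrix is $P_\pi$. We call $\pi$ *stable* if the empty state is positive recurrent.

### 2.2 Trust regions

The PR policy is $p_j(x)=x_j/|x|_s$ for $j\in\mathcal B(s)$. We consider only non-idling policies: at each nonempty station, the shares are supported on nonempty classes and sum to one. Let $\mathcal R(\epsilon)$ and $\mathcal D(\delta)$ be the sets of such policies that satisfy, respectively,

$$
|\pi_j(x)-p_j(x)|\le\epsilon\,p_j(x)\quad(j\in\mathcal B(s)),
\qquad\qquad
\sum_{j\in\mathcal B(s)}\pi_j(x)\log\frac{\pi_j(x)}{p_j(x)}\le\delta
\tag{2.1}
$$

in every state and at every nonempty station.

Since $\log y\le y-1$, we have $\mathcal R(\epsilon)\subset\mathcal D(\epsilon^2)$. For $\epsilon<1$, a policy in $\mathcal R(\epsilon)$ allows the same moves as PR, so its chain is irreducible and aperiodic.

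Let $\epsilon^*(K,\rho,\kappa)$ be the supremum of the $\epsilon$ for which every policy in $\mathcal R(\epsilon)$ is stable in every network of $\mathcal N(K,\rho,\kappa)$. Define $\delta^*(K,\rho,\kappa)$ in the same way from $\mathcal D(\delta)$.

## 3 Stability of policy updates

### 3.1 A transient policy near the PR policy

Our main result is the following.

**Theorem 1.** *Fix $\rho\in(0,1)$ and an integer $r\ge3$. There are constants $C,\kappa_0,N_0$, depending only on $\rho$ and $r$, such that for each $N\ge N_0$ there is a network with these properties.*

1. *It has at most $CN^{1/r}$ stations, arranged in a directed ring. One deterministic route starts at each station, with arrival rate one.*
2. *A job makes $N$ successive visits along the ring and receives two services at each visit.*
3. *All loads are less than $\rho$, and any two service rates have ratio at most $\kappa_0$.*
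4. *Some stationary policy in $\mathcal R(C/N)$ is transient.*

The construction and proof are given in Sections 4 and 5.

**Remark 1.** In continuous time, the relative entropy rate of this policy with respect to PR is, in every state,

$$
\sum_j\mu_j\Big(\pi_j\log\frac{\pi_j}{p_j}-\pi_j+p_j\Big)\le L\,(C/N)^2\max_j\mu_j .
$$

Our service rates are $O(N)$ and the total arrival rate is $L$. The cost of the perturbation is therefore $O(1/N)$ per arriving job.

### 3.2 A matching stability guarantee

**Theorem 2.** *Consider a network in $\mathcal N(K,\rho,\kappa)$ with $\rho<1$, and put*

$$
\delta_0=\frac{(1-\sqrt\rho)^2}{9\kappa K^2}.
$$

*There are a function $\mathcal V(x)\ge1+|x|$, a finite set $\mathcal C$, and constants $b_0<1$ and $b_1<\infty$ such that*

$$
P_\pi\mathcal V\le b_0\mathcal V+b_1\mathbb I_{\mathcal C}\qquad\text{for every }\pi\in\mathcal D(\delta_0).
\tag{3.1}
$$

*In particular, all these policies are stable.*

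Inequality (3.1) is the drift condition assumed in [9]. Together, the two theorems determine both radii up to constants.

**Corollary 1.** *For each $\rho\in(0,1)$ there are constants $C_\rho,K_\rho$ such that, for all $\kappa\ge1$ and $K\ge K_\rho$,*

$$
\frac{1-\sqrt\rho}{3\sqrt\kappa\,K}\ \le\ \sqrt{\delta^*(K,\rho,\kappa)}\ \le\ \epsilon^*(K,\rho,\kappa)\ \le\ \frac{C_\rho}{K}.
$$

### 3.3 Consequences for proximal policy optimization

PPO clips the probability ratio of the *joint* action $\mathbf a$ of all servers. Let $\mathcal J(\epsilon)$ be the set of policies satisfying $|\pi(\mathbf a|x)-p(\mathbf a|x)|\le\epsilon\,p(\mathbf a|x)$ for all $x$ and $\mathbf a$. Summing over the actions of the other servers gives $\mathcal J(\epsilon)\subset\mathcal R(\epsilon)$. Hence all policies in $\mathcal J(\sqrt{\delta_0})$ are stable.

Let $\nu_p$ be the stationary distribution of PR, and let $h_p$ be the fundamental solution of its Poisson equation for the cost $|x|$. The surrogate objective in [9, Theorem 1] equals

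$$
N_1(\pi)=\nu_p^T(P_\pi-P_p)h_p .
$$

On $\mathcal J(\epsilon)$ it coincides with the PPO objective with clipping parameter $\epsilon$.

**Corollary 2.** *Fix $\rho,\varsigma\in(0,1)$ and put $\epsilon=K^{-1+\varsigma}$. For every sufficiently large $K$, there is a network in $\mathcal N(K,\rho,1)$ with at most $K^{1+\varsigma}$ classes in which*

$$
\inf\{N_1(\pi):\pi\in\mathcal J(\epsilon)\text{ is transient}\}=\inf\{N_1(\pi):\pi\in\mathcal J(\epsilon)\}.
$$

Thus no choice of Lyapunov function or remainder term can extend the guarantee of [9] to this whole region. Appendix A proves Theorem 2 and both corollaries.

## 4 Construction of the ring network

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $*$ denote convolution on $\mathbb T$. A function on $[0,1]\times\mathbb T$ is *piecewise $C^k$* if it is $C^k$ on each closed strip of a fixed finite partition of $[0,1]$. Its norm $\|\cdot\|_k$ is the largest of its $C^k$ norms on the strips. At a breakpoint, either value may be used.

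In Sections 4–5 and Appendices B–C, $N$ is large. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $\rho$ and $r$.

### 4.1 A congestion wave in the continuum

We first describe the model that motivates the construction. There is a station at each $\sigma\in\mathbb T$, and it holds $n(t-\sigma)$ jobs at time $t$. We call $\tau=t-\sigma$ its *local time*.

To advance from progress $a$ to $a+da$, a job needs work $m(a,\sigma)\,d\sigma\,da$ from the stations in $d\sigma$. Under processor sharing this takes time $v(a,t)\,da$, where $v(a,\cdot)=n*m(a,\cdot)$. The flow $u(a,t)$ of jobs past $a$ therefore satisfies

$$
\partial_au+\partial_t(vu)=0.
\tag{4.1}
$$

If every rotation of this route is present, the work rate required of a station at local time $\tau$ is

$$
\ell(\tau)=\iint m(a,\sigma)\,u(a,\sigma+\tau)\,d\sigma\,da .
\tag{4.2}
$$

Consistency requires $\ell=1$ where $n>0$, and $\ell\le1$ elsewhere. The next proposition achieves this at any load. Its last property will let us correct discretization errors. It involves the even $C^{r+1}$ function

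$$
b(\sigma)=\sum_{k\ne0}|k|^{-r-3}e^{2\pi\mathrm ik\sigma}.
$$

**Proposition 1.** *There are a quadratic irrational $w\in(0,1/20)$, a nonnegative $n\in C^{3r+9}(\mathbb T)$ with $\{n>0\}=(-w,w)$, and positive functions $m,u$ on $[0,1]\times\mathbb T$, bounded away from zero, such that:*

1. *$m$ is piecewise $C^{r+1}$, the functions $u$ and $v=n*m$ are piecewise $C^{3r+9}$, and $u$ is continuous;*
2. *equation (4.1) holds, and $u(0,\cdot)=u(1,\cdot)=1$;*
3. *$\ell=1$ on $[-w,w]$, $\ell<1$ elsewhere, and $\iint m<\rho$;*
4. *on one strip, $m(a,\sigma)=c_1+c_2b(\sigma-\vartheta(a))$, where $c_2>0$ and $\vartheta$ is affine.*

The route first compresses its flow into a packet and carries the packet around the circle. The load created by the packet is not constant on $[-w,w]$, because of the packet's edges. A second part of the route holds a narrow dip in the flow, with edges of the same shape. The two edge effects cancel exactly. The proof is in Appendix B.

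### 4.2 Discretization

Let $\alpha=P/L$ be the first continued-fraction convergent of $w$ with $L\ge N^{1/r}$. Since $w$ has bounded partial quotients, $L\le CN^{1/r}$. Also, $|\alpha-w|<L^{-2}$. Put

$$
m_i=m(i/N,i\alpha),\qquad u_i(\tau)=u(i/N,\tau+i\alpha),\qquad 1\le i\le N.
$$

The stations are the $L$ multiples of $1/L$ in $\mathbb T$. For each such point $\theta$, there is a route with arrival rate one whose $i$th visit is to station $\theta+i\alpha$. That visit consists of two consecutive services, each with mean $m_i/(2N)$.

As $P$ and $L$ are coprime, the stations form a single directed ring. Each station has one class $(i,k)$ for every $i\le N$ and $k\in\{1,2\}$.

**Lemma 1.** *If $F$ is piecewise $C^{r+1}$ and $0\le i\le N$, then*

$$
\Big|\frac1N\sum_{j=1}^iF(j/N,j\alpha)-\int_0^{i/N}\!\!\int_{\mathbb T}F\,d\sigma\,da\Big|\le\frac{C\|F\|_{r+1}}N .
$$

Every station thus has load $N^{-1}\sum_im_i=\iint m+O(1/N)<\rho$. Parts 1–3 of Theorem 1 follow, with $\kappa_0=\sup m/\inf m$.

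### 4.3 Planned jobcounts and flows

Set $\gamma=N^{-2}$. This will be the growth rate of the wave. For a function $z(a,t)$, define

$$
\bar x_i(\tau)=\frac{m_i}{2N}\,z(i/N,\tau+i\alpha)\,n(\tau),
\qquad
Y_i(t)=\frac1N\sum_{j=1}^im_j\,z(j/N,t)\,n(t-j\alpha),
$$

$$
y_{i2}(\tau)=Y_i(\tau+i\alpha),\qquad y_{i1}=y_{i2}-\bar x_i,\qquad d_{ik}=1-y_{ik}'-\gamma y_{ik}.
$$

For the class $j$ of type $(i,k)$ at station $\sigma$, the planned scaled jobcount is $\bar x_j(t)=\bar x_i(t-\sigma)$. Its planned departure rate is $d_j(t)=d_{ik}(t-\sigma)$.

Let $j^-$ be the preceding class on the route, with $d_{j^-}=1$ if $j$ is the first class. Since $y_{i1}(\tau)=y_{i-1,2}(\tau+\alpha)+\bar x_i(\tau)$, where $y_{0,2}=0$, we have

$$
\bar x_j'+\gamma\bar x_j=d_{j^-}-d_j .
\tag{4.3}
$$

Finally, put

$$
\ell_N=\frac1N\sum_im_iu_i,\qquad \tilde\ell=\frac1{2N}\sum_im_i(d_{i1}+d_{i2}).
$$

The function $\tilde\ell$ is the planned utilization. A non-idling server cannot discard spare capacity, so we need $\tilde\ell$ to be accurate to second order.

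**Lemma 2.** *One can choose $z=u+O(1/N)$ so that, uniformly in $i$, $k$ and $\tau$,*

$$
d_{ik}=u_i+O(1/N),\qquad \ell_N=\ell+O(1/N),\qquad \tilde\ell=\ell+O(1/N),
\tag{4.4}
$$

$$
\tilde\ell\le1+O(N^{-2})\ \text{ on }\mathbb T,\qquad \tilde\ell=1+O(N^{-2})\ \text{ on }[-w,w].
\tag{4.5}
$$

We fix this $z$, which is positive for large $N$. Both lemmas are proved in Appendix B.

## 5 Tracking the wave in the stochastic network

### 5.1 Tracking errors

We first use a history-dependent control. Let $S(t)=S_0e^{\gamma t}$. Place the steps of the uniformized chain at the points of an independent Poisson process of intensity $BS(t)$. Each route then has arrival rate $S(t)$, and class $j$ has completion rate $S(t)\phi_j(t)$, where $\phi_j=\mu_j\pi_j$.

Start from $X_j(0)=\lceil S_0\bar x_j(0)\rceil$, and define the *errors*

$$
e_j(t)=\frac{N^2}{S(t)}\int_0^tS(\phi_j-d_j)\,dt',
\qquad\text{so that}\qquad
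\dot e_j=N^2(\phi_j-d_j)-\gamma e_j .
\tag{5.1}
$$

Set $e_{j^-}=0$ if $j$ is the first class on its route. By (4.3),

$$
X_j/S=\bar x_j+N^{-2}(e_{j^-}-e_j+\nu_j),
\tag{5.2}
$$

where $N^{-2}S\nu_j$ is the initial rounding error plus a difference of two compensated counting processes.

Under any control, these martingales have variance at most $BS(t)/\gamma$ at time $t$. Apply Doob's inequality on $[0,k+1]$ at level $N^{-2}S(k)/3$, and sum over classes and integers $k\ge0$. For fixed $N$, this shows that the event

$$
\Omega=\{|\nu_j(t)|\le1\text{ for all }j\text{ and all }t\ge0\}
$$

has probability tending to one as $S_0\to\infty$.

### 5.2 The control

A station is *active* when its local time lies in $[-0.9w,0.9w]$, and *passive* otherwise. Passive stations use the PR shares.

Suppose a station becomes active at time $t_0$, with $t_0=0$ if it is active initially. Put $e_i^\circ(t)=e_{i2}(t_0)\,(1-10(t-t_0)/w)^+$. While active, the station proposes the rates

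$$
\phi_{i2}=d_{i2}+N^{-2}(\dot e_i^\circ+\gamma e_i^\circ),
\qquad
\phi_{i1}=d_{i1}+N^{-2}\beta(t).
\tag{5.3}
$$

The scalar $\beta(t)$ is chosen so that the shares $m_i\phi_{ik}/(2N)$ sum to one. The station uses this proposal if it is nonempty and the shares satisfy the ratio constraint in (2.1), with radius $\epsilon$. Otherwise it uses PR. The control therefore always respects the constraints defining $\mathcal R(\epsilon)$.

Rule (5.3) explains why a visit has two services. An active station moves all of its error into the first service, so that its output follows the plan exactly.

### 5.3 Error bounds and transience

The *input errors* of a station are the $e_{j^-}$ for its classes $j$ of type $(i,1)$. Each is either zero or a second-service error at the preceding station.

**Lemma 3.** *There is a constant $C_0\ge1$ for which the following holds on $\Omega$. Suppose a station uses PR during $[t_0,t_1]$, where $t_1-t_0\le1$. Suppose its errors at $t_0$, and its input errors on $[t_0,t_1]$, have absolute value at most $M$, where $1\le M\le N/C_0$. Then its errors have absolute value at most $C_0M$ on $[t_0,t_1]$.*

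Passive stations may therefore amplify errors. However, a station about to become active has recently emptied, and since then its predecessor has followed the plan exactly. This prevents errors from accumulating over successive revolutions of the wave.

**Proposition 2.** *There is a constant $C$ such that, with $\epsilon=C/N$ and $N$ large, the network never empties on $\Omega$.*

It remains to remove the dependence on history.

**Lemma 4.** *Let $\epsilon<1$. Suppose a possibly randomized, history-dependent control respects the constraints defining $\mathcal R(\epsilon)$. If, from some initial state, it avoids the empty state forever with positive probability, then some stationary policy in $\mathcal R(\epsilon)$ is transient.*

These three statements are proved in Appendix C. Choose $S_0$ so that $\mathbb P(\Omega)>0$, and regard the Poisson clock as randomization of the control. Proposition 2 and Lemma 4 then give part 4 of Theorem 1, which completes its proof.

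## 6 Conclusion

For fixed load and spread bounds, the worst-case stability radius around the PR policy is of order $1/K$ in per-station probability ratio and $1/K^2$ in per-station KL divergence. Light traffic and product form do not provide a radius independent of depth.

The result concerns the whole trust region. We do not claim that a given neural network represents our transient policy, or that gradient descent finds it. Our constants are large, and we draw no conclusion about the particular networks tested in [9].

Three questions remain. We have not determined the sharp dependence on $\rho$ and $\kappa$. We do not know whether Theorem 1 holds with a bounded number of stations, which would remove the factor $K^{o(1)}$ for joint ratios. Finally, our perturbation depends on the state of the whole network, and it would be interesting to know whether fixed class weights $1+O(1/K)$ suffice.

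## Appendix

## A Proofs of the results in Section 3

**Proof of Theorem 2.** Rescale the rates so that $B=1$. A *fluid path* is a Lipschitz function $x(t)\ge0$ such that, almost everywhere,

$$
\dot x_j=\lambda_j+\sum_iR_{ij}\mu_i\pi_i-\mu_j\pi_j,\qquad 0\le\pi_j(t)\le1 .
$$

At stations with $|x(t)|_s>0$, the shares must also sum to one and satisfy the KL constraint in (2.1) with $\delta=\delta_0$.

We use the entropy function of [4],

$$
H(x)=\sum_jx_j\log\frac{p_j(x)}{\rho_j}.
$$

It is continuous, and the log-sum inequality gives $|x|\log(1/\rho)\le H(x)\le|x|\max_j\log(1/\rho_j)$. In the interior of the orthant, $\partial_jH=\log(p_j/\rho_j)$.

*Step 1: entropy dissipation.* Consider a time at which $x\ne0$ and the fluid equations hold. Let $\mathcal S=\{j:x_j>0\}$. Excluding a null set of times, $\dot x_j=0$ for $j\notin\mathcal S$.

Add a symbol $0$ for the outside of the network. For $i,j\in\mathcal S\cup\{0\}$, let $F_{ij}$ be the nominal rate of jobs that leave $i$ and next reach $\mathcal S\cup\{0\}$ at $j$. Row $i$ and column $i$ of $F$ both sum to $q_i$, where $q_0=\sum_j\lambda_j$.

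Put $f_i=\sqrt{p_i/\rho_i}$ and $\tilde f_i=\sqrt{\pi_i/\rho_i}$ on $\mathcal S$, and $f_0=\tilde f_0=1$. Eliminating the flows of the empty classes gives

$$
\dot x_j=\sum_iF_{ij}\tilde f_i^2-q_j\tilde f_j^2\qquad(j\in\mathcal S).
$$

We use the inequality

$$
y\log(y'/y)\le y'-y-(\sqrt{y'}-\sqrt y)^2,
\tag{A.1}
$$

which follows from $\log t\le2(\sqrt t-1)$. It yields

$$
\sum_{j\in\mathcal S}\dot x_j\log f_j^2
=\sum_{i,j}F_{ij}\tilde f_i^2\Big(\log\frac{f_j^2}{\tilde f_i^2}+\log\frac{\tilde f_i^2}{f_i^2}\Big)
\le\Delta-\sum_{i,j}F_{ij}(f_j-\tilde f_i)^2,
\tag{A.2}
$$

where $\Delta=\sum_{i\in\mathcal S}\mu_i(\pi_i\log(\pi_i/p_i)-\pi_i+p_i)$. Let $\bar\mu$ be the sum, over nonempty stations, of the largest service rate at the station. The summands of $\Delta$ are nonnegative, so (A.1) and the KL constraint give

$$
\sum_iq_i(f_i-\tilde f_i)^2\le\Delta\le\delta_0\bar\mu .
\tag{A.3}
$$

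Next put $g=f-1$ and $\mathcal E=\sum_{i,j}F_{ij}(g_i-g_j)^2$. A job that enters a set $A\subset\mathcal S$ makes at most $K$ visits to it in expectation. Hence

$$
\sum_{j\in A}q_j\le K\sum_{i\notin A,\,j\in A}F_{ij}.
$$

Integrate this inequality over the level sets of $g^2$. Using the equality of row and column sums, and then Cauchy–Schwarz, we obtain

$$
\sum_iq_ig_i^2\le\frac K2\sum_{i,j}F_{ij}|g_i^2-g_j^2|\le K\sqrt{\mathcal E}\Big(\sum_iq_ig_i^2\Big)^{1/2}.
$$

The triangle inequality at each nonempty station now gives

$$
\mathcal E\ge K^{-2}\sum_{i\in\mathcal S}\mu_i(\sqrt{p_i}-\sqrt{\rho_i})^2\ge\frac{(1-\sqrt\rho)^2}{\kappa K^2}\,\bar\mu=9\delta_0\bar\mu .
$$

By (A.3), the last sum in (A.2) is at least $(\sqrt{\mathcal E}-\sqrt\Delta)^2\ge4\delta_0\bar\mu$. Thus (A.2) is at most $-3\delta_0\min_j\mu_j$.

*Step 2: fluid paths drain.* Since $H$ is not Lipschitz at the boundary, we apply the chain rule to $H(x+\beta\mathbf 1)$ and let $\beta\downarrow0$. Empty classes contribute nothing almost everywhere. For $j\in\mathcal S$ we have $p_j(x+\beta\mathbf 1)\ge p_j(x)/J$, so

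$$
\dot x_j\log p_j(x+\beta\mathbf 1)\le\mu_j\pi_j\log(J/p_j(x)).
$$

The right side is bounded, because $\sum_j\pi_j\log(1/p_j)\le\delta_0+\log J$ at each nonempty station. Fatou's lemma and Step 1 show that $H(x(t))$ is nonincreasing, and decreases at rate at least $3\delta_0\min_j\mu_j$ while $x(t)\ne0$. Hence there is an integer $T$ such that $x(T)=0$ for every fluid path with $|x(0)|=1$.

*Step 3: geometric drift.* Consider any history-dependent control satisfying the KL constraint. Write the chain as its initial state $x$, plus its accumulated drift, plus a martingale with bounded increments.

We claim that there are $\eta>0$ and $x_0<\infty$ with the following property. If $|x|\ge x_0$ and the martingale has norm at most $\eta|x|$ for the first $T|x|$ steps, then $|X(T|x|)|\le|x|/2$.

Otherwise, take counterexamples with $|x|\to\infty$ and $\eta\to0$, and rescale time and space by $|x|$. By Arzelà–Ascoli, the paths and their cumulative shares converge along a subsequence. The KL constraint defines a closed convex set of pairs $(\pi,p)$, and $p$ is continuous at nonempty stations. The limit is therefore a fluid path. It has $|x(0)|=1$ and $|x(T)|\ge1/2$, contradicting Step 2.

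By Azuma's inequality, the martingale condition fails with probability at most $C'e^{-c'|x|}$, uniformly over controls. Also $|X(T|x|)|\le(1+T)|x|$ always. For small $\theta>0$, after increasing $x_0$, we obtain

$$
\mathbb E_xe^{\theta|X(T|x|)|}\le e^{3\theta|x|/4}\qquad(|x|\ge x_0).
$$

Put $\theta'=\theta/(4T)$ and $\mathcal C=\{|x|<x_0\}$. Observe the chain in successive blocks, where a block starting in state $y$ lasts $T|y|$ steps, and stop when a block ends in $\mathcal C$. Along these observation times $k$, the process $e^{\theta|X(k)|+\theta'k}$ is a supermartingale. The hitting time $\tau_{\mathcal C}$ therefore satisfies

$$
\mathcal V_0(x):=\sup_{\text{controls}}\mathbb E_xe^{\theta'\tau_{\mathcal C}}\le e^{\theta|x|}.
$$

Conditioning on the first step gives $P_\pi\mathcal V_0\le e^{-\theta'}\mathcal V_0$ outside $\mathcal C$ for all $\pi\in\mathcal D(\delta_0)$. On $\mathcal C$, the values $P_\pi\mathcal V_0$ are uniformly bounded. Since $\tau_{\mathcal C}\ge|x|-x_0$, a multiple of $\mathcal V_0$ dominates $1+|x|$ and satisfies (3.1).

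Finally, the empty state is reachable from every state. Indeed, some job is always in service and can advance along a shortest path to the exit. Together with (3.1), this proves stability. ∎

**Proof of Corollary 1.** The first two inequalities follow from Theorem 2 and $\mathcal R(\epsilon)\subset\mathcal D(\epsilon^2)$.

For the last, take the network of Theorem 1 with $r=3$ and $N=\lfloor K/(2\kappa_0)\rfloor$. Give every class the service rate $\mu_*=\max_j\mu_j$. After a completion, let a class $j$ job return to class $j$ with probability $1-\mu_j/\mu_*$, and otherwise continue along its route. This changes neither the loads nor the continuous-time generator under any policy. The depth is at most $2N\kappa_0\le K$. The new network thus belongs to $\mathcal N(K,\rho,1)$ and has a transient policy in $\mathcal R(C/N)$. ∎

**Proof of Corollary 2.** Repeat the preceding construction with $r>\max(3,1/\varsigma)$. There are $2NL=O(K^{1+1/r})$ classes. The joint ratios of the transient policy $\pi^\dagger$ lie between $(1-C/N)^L$ and $(1+C/N)^L$. They are therefore $1+O(K^{-1+1/r})$, and $\pi^\dagger\in\mathcal J(\epsilon)$ for large $K$.

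Given $\pi\in\mathcal J(\epsilon)$, let $\pi^{(k)}$ agree with $\pi$ on $\{|x|\le k\}$ and with $\pi^\dagger$ elsewhere. Then $\pi^{(k)}\in\mathcal J(\epsilon)$. Its chain is irreducible and differs from an irreducible transient chain in finitely many rows, so it is transient.

The drift condition (3.1) for PR gives $\nu_p^T\mathcal V<\infty$ and $|h_p|\le C'\mathcal V$; see [9, Sections 3.1–3.2]. Hence $|(P_{\pi^{(k)}}-P_p)h_p|\le\epsilon P_p|h_p|\le C''\mathcal V$. By dominated convergence, $N_1(\pi^{(k)})\to N_1(\pi)$. ∎

## B Proofs of the results in Section 4

Write $\|y\|$ for the distance from $y$ to $\mathbb Z$. We use the classical fact that a quadratic irrational $y$ satisfies $\inf_{k\ge1}k\|ky\|>0$ [11].

**Proof of Proposition 1.** Put $A=\rho/4$. Choose a quadratic irrational $w\in(0,A/10)$ so small that

$$
\frac{(A+w)(A+5w)+5w}{A-4w}<\rho .
\tag{B.1}
$$

This is possible because the left side tends to $A$ as $w\to0$.

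With $k_0=3r+11$, let $n$ be the $k_0$-fold convolution of the uniform density on $[-w/k_0,w/k_0]$. It is even, belongs to $C^{3r+9}$, has integral one, and is positive exactly on $(-w,w)$. For $k\ne0$,

$$
|\hat n(k)|=\Big|\frac{\sin(2\pi kw/k_0)}{2\pi kw/k_0}\Big|^{k_0}\ge c|k|^{-2k_0}.
$$

Consequently, every $C^\infty$ function of $(a,t)$ has the form $n*f(a,\cdot)$ with $f\in C^\infty$.

A *segment* is a positive solution $(m,u)$ of (4.1) on a compact interval of values of $a$. Its *profile* is the integral (4.2) over that interval. Rotating $m$ and $u$ by the same angle preserves both the equation and the profile. We can therefore concatenate segments whose end and start flows agree up to rotation, and their profiles add.

*Step 1: excursions with constant profile.* Suppose $U>0$ solves

$$
\partial_aU+\partial_t((n*f)U)=0\quad(0\le a\le1),\qquad U(0,\cdot)=1,
\tag{B.2}
$$

where $f$ may have either sign. Choose $s>\sup|f|$. Direct differentiation shows that the following are segments:

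$$
\begin{aligned}
m&=s+f(a,\sigma-sa), & u&=U(a,t-sa);\\
m&=s-f(1-a,\sigma-sa), & u&=U(1-a,t-sa).
\end{aligned}
$$

Up to rotation, the first leads from $1$ to $U(1,\cdot)$, and the second leads back. The terms containing $f$ cancel in the sum of their profiles. Since $\int U(a,t)\,dt=1$, this sum is the constant $2s$.

Any smooth positive $U_*$ of mean one can be reached in this way. Take $U=1+a(U_*-1)$, let $Z$ be a periodic antiderivative of $1-U_*$, and solve $n*f=Z/U$.

We may also take $f=b$. Then $U(a,\cdot)$ is the derivative of the time-$(-a)$ flow of the vector field $n*b$. This field belongs to $C^{4r+10}$, so $U$ is positive and at least $C^{3r+9}$.

*Step 2: cancellation of edges.* Let $\psi$ be a smooth even probability density that is positive exactly on $(-w,w)$. For $l\in\{4w,\,1-A\}$, define

$$
g_l=w+(1-w)\,\psi*\mathbb I_{[-l/2,l/2]},\qquad U_l=\frac1{n*g_l},\qquad
\Phi_l(\tau)=\int g_l(\sigma)U_l(\sigma+\tau)\,d\sigma .
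$$

We claim that

$$
\Phi_{1-A}=\Phi_{4w}\ \text{ on }[-w,w],\qquad \Phi_{1-A}>\Phi_{4w}\ \text{ elsewhere}.
\tag{B.3}
$$

Both $l$ and $1-l$ are at least $4w$. Hence, for $|\sigma|\le1/2$, we have $U_l(\sigma)=\varphi(|\sigma|-l/2)$, where $\varphi$ does not depend on $l$. The function $\varphi$ is continuous, increases strictly from $1$ to $1/w$ on $[-2w,2w]$, and is constant on either side.

Let $\xi$ have distribution function $(\varphi-1)/(w^{-1}-1)$, and let $\xi'$ be independent with density $\psi$. Their supports are $[-2w,2w]$ and $[-w,w]$. Let $I$ be the arc with center $0$ and half-length $l/2+\xi'$. Let $I'$ be the arc with center $-\tau$ and half-length $l/2+\xi$. Then

$$
g_l=\mathbb E[\mathbb I_I+w\,\mathbb I_{I^c}],\qquad U_l(\cdot+\tau)=\mathbb E[\mathbb I_{I'}+w^{-1}\mathbb I_{(I')^c}].
$$

The product of the two bracketed functions equals $1/w$ on $I\setminus I'$, equals $w$ on $I'\setminus I$, and equals one elsewhere. Since $|I'\setminus I|=|I\setminus I'|+2(\xi-\xi')$,

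$$
\Phi_l(\tau)=c_0+\frac{(1-w)^2}{w}\,\mathbb E|I\setminus I'|,
$$

where $c_0$ depends on neither $l$ nor $\tau$.

Consider two arcs with half-lengths $\beta,\beta'$, where $\beta+\beta'\le1/2$, and with centers at distance $|\tau|\le1/2$. The part of the first arc outside the second has length

$$
\min\{2\beta,\ \max(0,\ 2(\beta-\beta'),\ |\tau|+\beta-\beta')\}.
$$

Apply this to $I,I'$ when $l=4w$, and to $(I')^c,I^c$ when $l=1-A$. With $D=\max(0,\,2(\xi'-\xi),\,|\tau|+\xi'-\xi)$, we get

$$
\Phi_{1-A}(\tau)-\Phi_{4w}(\tau)=\frac{(1-w)^2}{w}\,\mathbb E\big[\min(A-2\xi,D)-\min(4w+2\xi',D)\big].
$$

Because $A>10w$, we always have $A-2\xi>4w+2\xi'$. The integrand is therefore nonnegative. It is positive exactly when $D>4w+2\xi'$, that is, when $|\tau|>4w+\xi+\xi'$. This event has positive probability if and only if $|\tau|>w$, which proves (B.3).

*Step 3: two waves.* Put $\beta_l=1/\int U_l$. Since $(n*g_l)U_l=1$, the following are segments of arbitrary length:

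$$
\begin{aligned}
m&=1+w-g_{1-A}(\sigma-(1+w)a), & u&=\beta_{1-A}U_{1-A}(t-(1+w)a);\\
m&=g_{4w}(\sigma), & u&=\beta_{4w}U_{4w}(t).
\end{aligned}
$$

Give them lengths $\Lambda/\beta_{1-A}$ and $\Lambda/\beta_{4w}$. Their profiles then add to $\Lambda\Psi$, where

$$
\Psi=(1+w)\int U_{1-A}-\Phi_{1-A}+\Phi_{4w}.
$$

By (B.3), $\Psi$ is constant on $[-w,w]$ and strictly smaller elsewhere.

To bound its integral, note that

$$
\int(1+w-g_{1-A})\le A+w,\qquad \int U_{1-A}\le\frac{A+5w}w,\qquad \int g_{4w}\le5w,\qquad \int U_{4w}\le\frac1w .
$$

Thus $\int\Psi\le((A+w)(A+5w)+5w)/w$. On an arc of length $A-4w$, we have both $g_{1-A}=w$ and $U_{1-A}=1/w$. Hence $\Psi(0)\ge(A-4w)/w$, and (B.1) gives $\int\Psi<\rho\,\Psi(0)$.

*Step 4: assembly.* Place each wave between the two halves of an excursion from Step 1 that reaches its flow. Concatenate these two blocks, and append the excursion with $f=b$. The total profile is $\ell=C_*+\Lambda\Psi$, where $C_*$ is a constant independent of $\Lambda$. Fix $\Lambda$ so large that $\int\ell<\rho\,\ell(0)$.

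Rescale the range of $a$ to $[0,1]$, multiplying $m$ by the old length. This preserves (4.1) and $\ell$. Then divide $m$ by $\ell(0)$ and multiply $n$ by the same number. This preserves $v$ and makes $\ell=1$ on $[-w,w]$.

Since $u(a,\cdot)$ has mean one, $\iint m=\int\ell<\rho$. The first half of the last excursion gives property 4. ∎

**Proof of Lemma 1.** Expand $F(a,\sigma)=\sum_kF_k(a)e^{2\pi\mathrm ik\sigma}$. The term $k=0$ contributes a Riemann-sum error of at most $C\|F\|_{r+1}/N$. For $k\ne0$, both the supremum and the total variation of $F_k$ are at most $C\|F\|_{r+1}|k|^{-r}$. The nonzero multiples of $L$ therefore contribute at most $C\|F\|_{r+1}L^{-r}\le C\|F\|_{r+1}/N$.

Suppose $L\nmid k$, and choose $c'\in(0,1]$ with $\|kw\|\ge c'/|k|$ for all $k\neq 0$. If $|k|\le c'L/2$, then

$$
\|k\alpha\|\ge c'/|k|-|k|/L^2\ge c'/(2|k|).
$$

Otherwise $\|k\alpha\|\ge1/L\ge c'/(2|k|)$. The partial sums of $e^{2\pi\mathrm ikj\alpha}$ over $j$ are thus $O(|k|)$. By summation by parts, mode $k$ contributes at most $C\|F\|_{r+1}|k|^{1-r}/N$. These bounds are summable because $r\ge3$. ∎

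**Proof of Lemma 2.** For fixed $t$, apply Lemma 1 to $m(a,\sigma)\,\partial_t^k[z(a,t)n(t-\sigma)]$. This gives

$$
\Big\|Y_i-\int_0^{i/N}v(a,\cdot)z(a,\cdot)\,da\Big\|_{C^k}\le\frac{C\|z\|_{k+r+1}}N,\qquad k\le2r+8 .
\tag{B.4}
$$

First take $z=u$. By (4.1), $\partial_t\int_0^avu=1-u(a,t)$. Also $\bar x_i=O(1/N)$ in $C^{2r+8}$. Hence $d_{ik}-u_i=O(1/N)$ in $C^{2r+7}$.

Applying Lemma 1 to $m(a,\sigma)\,\partial_\tau^ku(a,\sigma+\tau)$ shows that $\ell_N-\ell=O(1/N)$ in the same norm. For this first choice of $z$, the function $E=N(\tilde\ell-\ell)$ is therefore bounded in $C^{2r+7}$, uniformly in $N$.

Fix a smooth probability density $\omega$ that vanishes on $[-2w,2w]$, and put $E_0=E-(\int E)\,\omega$. Since $E_0$ has mean zero, we can solve

$$
c_2\,b*h'=E_0,\qquad \int h=0,
$$

by Fourier series. The coefficients of $h'$ are $O(|k|^{r+3}|k|^{-2r-7})=O(|k|^{-r-4})$. Thus $h$ is bounded in $C^{r+3}$.

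Let $\chi(a)$ be a fixed smooth probability density supported inside the strip in property 4 of Proposition 1. Define

$$
G(a,t)=\chi(a)\,h(t-\vartheta(a)),\qquad z=u+\frac{\partial_aG}{Nv}.
$$

The quantities $Y_i$ and $\bar x_i$ are linear in $z$. By (B.4) with $k=1$, the correction changes $Y_i$ by $G(i/N,\cdot)/N+O(N^{-2})$ in $C^1$. It changes $\bar x_i$ by $O(N^{-2})$ in $C^1$. It therefore changes $d_{ik}(\tau)$ by

$$
-N^{-1}\partial_tG(i/N,\tau+i\alpha)+O(N^{-2}).
$$

In particular, (4.4) holds. By Lemma 1, the change in $\tilde\ell(\tau)$ is

$$
-\frac1N\iint m(a,\sigma)\,\partial_tG(a,\tau+\sigma)\,d\sigma\,da+O(N^{-2})=-\frac{E_0(\tau)}N+O(N^{-2}).
$$

Here we used property 4, the evenness of $b$, and $\int h'=0$. After the correction,

$$
\tilde\ell=\ell+N^{-1}\Big(\int E\Big)\omega+O(N^{-2}).
$$

On $[-2w,2w]$ the middle term vanishes. Outside that arc, $\ell\le1-c$. This proves (4.5). ∎

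## C Proofs of the results in Section 5

We work on $\Omega$. For a given station, put

$$
W=\frac1{2N}\sum_im_i(e_{i1}+e_{i2}).
$$

Since the control is non-idling, (5.1) gives

$$
\dot W+\gamma W=N^2\big(\mathbb I\{\text{the station is nonempty}\}-\tilde\ell\,\big).
\tag{C.1}
$$

Define $\Gamma_{ik}\ge0$ by $X_{ik}/S=m_iu_i\Gamma_{ik}/(2N)$. Let $\bar\Gamma$ be the mean of the $2N$ numbers $\Gamma_{ik}$ with weights $m_iu_i$. The station holds $S\ell_N\bar\Gamma$ jobs. When it is nonempty, its PR rates are

$$
\phi_{ik}^{\rm PR}=\frac{u_i\,\Gamma_{ik}}{\ell_N\bar\Gamma}.
\tag{C.2}
$$

**Proof of Lemma 3.** We first show that $|W|\le CM$ on $[t_0,t_1]$. This holds at $t_0$.

When the station is empty, (5.2) and $\bar x_j\ge0$ give $e_j\ge e_{j^-}-1$, so $W\ge-CM$. When it is nonempty, (C.1) and (4.5) give $\dot W+\gamma W\ge-C$. Integrating from the end of the last empty period, or from $t_0$, proves the lower bound.

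When $n(\tau)=0$, (5.2) and $X_j\ge0$ give $e_j\le e_{j^-}+1$, so $W\le CM$. When $n(\tau)>0$, we have $\dot W+\gamma W\le C$. The upper bound follows in the same way.

Now put $\zeta_{ik}=e_{ik}/(m_iu_i)$, and let $\bar\zeta$ be the mean of the $\zeta_{i2}$ with weights $m_iu_i$. By (5.2) and $z=u+O(1/N)$,

$$
\begin{aligned}
\Gamma_{i1}&=n+\tfrac2N\big(-\zeta_{i1}+O(M)\big),\\
\Gamma_{i2}&=n+\tfrac2N\big(\zeta_{i1}-\zeta_{i2}+O(M)\big),\\
\bar\Gamma&=n+\tfrac2N\big(-\tfrac12\bar\zeta+O(M)\big).
\end{aligned}
\tag{C.3}
$$

Let $Q$ be a sufficiently large constant multiple of $M$. Taking $C_0$ large ensures $Q\le N$. We show that the inequalities $|\zeta_{ik}|<kQ$, which hold at $t_0$, persist.

Suppose $|\zeta_{ik}|\le kQ$ for all $i,k$. Then $\bar\Gamma\le C$. Since $|W|\le CM$, the mean of the $\zeta_{i2}$ with weights $m_i^2u_i$ has absolute value at most $Q+O(M)$. The nonnegative numbers $2Q\pm\zeta_{i2}$ therefore have mean at least $Q-O(M)$ with these weights. Changing the weights to $m_iu_i$ loses a factor of at most $\kappa_0$. Thus

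$$
\tfrac12|\bar\zeta|\le Q-\frac{Q}{2\kappa_0}+O(M).
\tag{C.4}
$$

If $\zeta_{ik}\ge kQ-1$, then (C.3) and (C.4) give $\Gamma_{ik}<n$ and $\Gamma_{ik}\le\bar\Gamma-cQ/N$. As $\Gamma_{ik}\ge0$, the station is nonempty and $n>0$. Hence $\ell_N=1+O(1/N)$. By (C.2) and (4.4),

$$
\phi_{ik}-d_{ik}\le-cQ/N .
$$

If $\zeta_{ik}\le-kQ+1$, then $\Gamma_{ik}\ge\bar\Gamma+cQ/N$, and again the station is nonempty. Since $\ell_N\le1+O(1/N)$ everywhere,

$$
\phi_{ik}-d_{ik}\ge cQ/N .
$$

Finally,

$$
\dot\zeta_{ik}=\frac{N^2(\phi_{ik}-d_{ik})}{m_iu_i}-\Big(\gamma+\frac{u_i'}{u_i}\Big)\zeta_{ik}.
$$

In both cases the first term has magnitude at least $cQN$, while the second is $O(Q)$. So $\zeta_{ik}$ moves toward zero whenever it is within distance one of its bound. The $\zeta_{ik}$ are absolutely continuous, so there is no first time at which a bound is reached. Therefore $|e_{ik}|\le2Qm_iu_i\le C_0M$. ∎

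**Proof of Proposition 2.** Let $M_*\ge1$ be a constant to be chosen. Let $t^*\le\infty$ be the first time at which some $|e_j|$ reaches $M_*$. We work on $[0,t^*]$, with $N$ large in terms of $M_*$. No constant below depends on $M_*$.

*Step 1: all proposals are used.* At an active station, (4.5) and (5.3) give

$$
|\beta(t)|\le C\Big(1+\max_i|e_{i2}(t_0)|\Big).
\tag{C.5}
$$

The proposed rates are therefore $u_i+O(M_*/N)$. In addition, $n\ge c$ and $\ell_N=1+O(1/N)$ at an active station, and (5.2) gives $\Gamma_{ik}=n+O(M_*/N)$. The station is thus nonempty. By (C.2), its PR rates are also $u_i+O(M_*/N)$.

Choose $\epsilon=C_1M_*/N$ with $C_1$ large enough. Then every proposal is used, and so $e_{i2}=e_i^\circ$. In particular,

$$
e_{i2}=0\quad\text{whenever the local time is in }[-0.8w,\,0.9w].
\tag{C.6}
$$

This includes stations that are active initially, because their errors start at zero. Also $\dot e_{i1}=\beta-\gamma e_{i1}$. By (C.5), all errors during an active period are at most $C(1+\max_{i,k}|e_{ik}(t_0)|)$ in absolute value.

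*Step 2: passive stations forget old errors.* Consider a time interval of length $0.1w$ during which a station's local time lies in $[1.1w,\,1-1.1w]$. There $\tilde\ell\le1-c$. If the station were nonempty throughout, (C.1) would increase $W$ by an amount of order $N^2$. This contradicts $|W|\le CM_*$.

The station is therefore empty at some moment of the interval. At that moment $X_j=\bar x_j=0$ for all its classes. By (5.2), its absolute errors exceed its largest absolute input error by at most two.

Now suppose that, at time $t$, a station has local time $\tau\in[0.9w,\,1-0.9w]$. There is a time $t_0\in[t-0.5w,t]$ such that the station is passive between $t_0$ and $t$, and one of the following holds:

- $t_0=0$;
- $\tau\le1.4w$, and an active period ends at $t_0$;
- $\tau>1.4w$, and $t_0$ is an empty moment as above, chosen in $[t-0.3w,\,t-0.2w]$.

The local time of the preceding station is larger by $\alpha$, and $|\alpha-w|\le0.1w$. During $[t_0,t]$, that local time therefore lies in

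$$
[\tau+0.4w,\ \tau+1.1w].
\tag{C.7}
$$

*Step 3: a uniform bound.* A station becomes active at $\tau=1-0.9w$. For this value, the interval (C.7) is $[-0.5w,0.2w]$ modulo one. By (C.6), all input errors vanish on $[t_0,t]$. Lemma 3 bounds the errors at activation by $2C_0$. Step 1 then bounds all errors at active stations by a constant $C_2$.

For $\tau\in[0.9w,\,1+0.9w]$, let $\mathcal M(\tau)$ be the supremum of the absolute errors, up to time $t^*$, at stations whose local time lies in $[\tau,\,1+0.9w]$. We have $\mathcal M(\tau)\le C_2$ for $\tau\ge1-0.9w$. For smaller $\tau$, Step 2 and Lemma 3 give

$$
\mathcal M(\tau)\le C_0\big(C_2+2+\mathcal M(\tau+0.4w)\big).
$$

After at most $3/w$ iterations, all errors on $[0,t^*]$ are bounded by a constant $C_3$ that does not depend on $M_*$.

Take $M_*=C_3+1$. The errors are continuous, so $t^*=\infty$, and $\epsilon=O(1/N)$. Since $1/L<1.8w$, some station is active at every time. By Step 1, that station is nonempty. ∎

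**Proof of Lemma 4.** This is the usual dynamic programming argument for avoiding a set. In each state, the permitted share vectors form a compact set. The transition probabilities are continuous in the shares and are supported on a fixed finite set of neighbors.

Let $h_k(x)$ be the largest probability, over permitted controls, of avoiding the empty state through step $k$. The functions $h_k$ decrease to a limit $h$, with $h(0)=0$. By assumption, $h(x^*)>0$ for some $x^*$. Passing to the limit in the finite-horizon recursion gives

$$
h(x)=\max_\pi P_\pi h(x)\qquad(x\ne0).
$$

Choose a maximizing share vector in each state. This defines a stationary policy in $\mathcal R(\epsilon)$. Under it, $h(X)$ stopped at the empty state is a martingale with values in $[0,1]$. Starting from $x^*$, the chain therefore avoids the empty state forever with probability at least $h(x^*)$. It is irreducible, and hence transient. ∎
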